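# IDENTIFICATION OF BRANCHING PROCESSES WITH ARBITRARY TYPES WHEN THE GENEALOGY IS UNOBSERVED

Claude

*Autonomous unpublished manuscript*

We study what the successive generations of a supercritical branching process reveal about its reproduction law when the type space is arbitrary and no family link is observed. Under moment and Doeblin conditions, laws with different mean kernels or different averaged covariances give mutually singular trajectories. When these parameters agree, a weighted Hellinger condition turns local absolute continuity into absolute continuity of the whole trajectory. This extends Lockhart's theorem to general type spaces. For at most two children the condition is also necessary: the mother–child–child densities, raised to the power $3/4$, must differ by a square integrable function. Finally, weighted least squares estimates both parameters. For binary splitting it attains the minimax rate for the mean kernel, which is the rate given by a single lineage.

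## 1. Introduction.

### 1.1. *Motivation.*

Maaouia and Touati [15] identify the means and covariance matrices of a supercritical $d$-type branching process from a sample in which every child is classified by the type of its mother. In their Section 5 they turn to the basic sample, made of the population counts alone. Building on Carvalho [4], they outline a least squares method, assuming that the mean matrix is nonderogatory and that every eigenvalue satisfies $|\lambda|^2>\rho$, where $\rho$ is the growth rate. This leaves open what the basic sample identifies in general.

For one type the answer is classical. The mean is estimated by the ratio of consecutive generation sizes, and the variance by the quadratic strong law of Heyde [8] and Dion [5]. Lockhart [14] showed that, lattice effects apart, nothing else can be estimated consistently. See [3] for a recent extension to controlled processes.

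With a continuum of types the question changes. A generation consists of exponentially many real numbers, from which relatives might be recognized, and a finite-dimensional central limit theorem cannot exclude this. Moreover, the mean operator is compact, so its spectrum cannot lie in $\{|\lambda|^2>\rho\}$. The nonparametric theory of Bitseki Penda, Hoffmann and Olivier [2] assumes that the genealogy is observed.

The closest work on lost labels concerns the broken sample problem [1, 9] and permutation mixtures [6]. There, one shuffled sample is compared with a product measure through the $\chi^2$ divergence. We need to compare two dependent laws, either of which may be singular with respect to product measures, with errors that are summable over the generations.

### 1.2. *Assumptions.*

#### 1.2.1. *About the observations.*

Let $(S,\mu)$ be a standard Borel probability space. A *family* is a finite counting measure $\xi$ on $S$. Its size is $|\xi|$, and $\xi^{(r)}$ is the counting measure of its ordered $r$-tuples of distinct members. A *reproduction law* is a probability kernel $\nu=(\nu_x)_{x\in S}$ from types to families.

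Generation $X_0$ is one individual whose type has law $\mu$. Given the past, $X_{n+1}$ is the sum of independent families with laws $\nu_x$, one for each individual $x$ of $X_n$. Only the counting measures $X_0,\dots,X_n$ are observed, and they generate $\mathcal F_n$. We write $N_n=|X_n|$, $\mathbf E$ for the set of nonextinction, and $\mathbb P$ for the law of $(X_n)_{n\ge0}$.

#### 1.2.2. *About the reproduction.*

Let $\beta_j$ be the law of $j$ independent points with law $\mu$. Fix integers $k,q\ge0$ with $k+q\ge1$, and put $\beta=(\beta_k+\beta_{k+q})/2$. All reproduction laws in this paper satisfy the following two assumptions, with the same $k,q$.

**Assumption A-1.** We have $\sup_x\nu_x(|\xi|^4)<\infty$. The mean measure of $\nu_x$ has a density $a(x,\cdot)$, and $a$ is bounded. The measure $\iint\xi^{(2)}\,\nu_x(d\xi)\mu(dx)$ has a bounded density.

**Assumption A-2.** For some $\delta>0$ and all $x$, we have $\nu_x\ge4\delta\beta$ and $\nu_x(|\xi|\in k+q\mathbb Z)=1$. The operator $Af(x)=\int a(x,y)f(y)\mu(dy)$ has spectral radius $\rho>1$.

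For instance, $(k,q)=(0,1)$ allows all family sizes, and $(k,q)=(2,0)$ is binary splitting. For finite $S$, Assumption A-2 is stronger than positive regularity.

Since $a\ge2\delta$, the Perron–Frobenius theorem [7, Theorem III.10.1] gives functions $u,v$, bounded above and away from zero, with $\int u\,d\mu=\int uv\,d\mu=1$. They are left and right eigenfunctions for $\rho$, and the iterated kernels satisfy, for some $\gamma<1$,
$$|\rho^{-n}a^{(n)}(x,y)-v(x)u(y)|\le C\gamma^n. \tag{1.1}$$
The *averaged covariance* is
$$\Gamma(f,g)=\int\operatorname{Cov}_{\nu_x}(\xi(f),\xi(g))\,u(x)\mu(dx)=\rho\langle u,fg\rangle+\langle\kappa,f\otimes g\rangle, \tag{1.2}$$
where $\kappa$ is a bounded kernel. In the notation of [15], $\Gamma$ is proportional to $\sum_ju(j)K^j$.

### 1.3. *Outline of the main results.*

In Section 2 we prove that trajectories with different $(a,\Gamma)$ are mutually singular on $\mathbf E$. In Section 3 we give a general criterion for absolute continuity. It shows that, on large classes of laws, only functions of $(a,\Gamma)$ can be estimated. Neither section needs a further spectral hypothesis.

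Section 4 proves that the criterion is sharp. In particular, suppose that families have at most two members, that $\nu_x\sim\nu'_x$ for all $x$, and that the mother–child–child triples have densities $b,b'$. Then
$$\mathbb P\sim\mathbb P'\iff a=a',\quad \Gamma=\Gamma',\quad b^{3/4}-b'^{\,3/4}\in L^2(\mu^3),$$
and otherwise $\mathbb P\perp\mathbb P'$ on $\mathbf E$.

In Section 5 we estimate $(a,\Gamma)$ and find the minimax rate for $a$.

### 1.4. *Notation.*

N1. Primes mark the objects attached to a second law $\nu'$. The constants $C<\infty$ and $\gamma\in(0,1)$ may change from line to line. Densities, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to powers of $\mu$ and their $L^2$ spaces.

N2. We put $\varepsilon_0(f)=X_0(f)$ and $\varepsilon_n(f)=X_n(f)-X_{n-1}(Af)$.

N3. The symbol $*$ denotes convolution for the addition of families, and $\mathsf h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We write $\mathsf h_n$ for this distance between the conditional laws of $X_{n+1}$ given $X_n$ under $\nu$ and $\nu'$.

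N4. For a signed measure $\Delta$ on families of bounded size, $m_0(\Delta)$ is its total mass and $m_r(\Delta)$ is the density of $\int\xi^{(r)}\Delta(d\xi)$. When these densities are square integrable, we set
$$\|\Delta\|_t^2=\sum_{r\ge0}\frac{\|m_r(\Delta)\|^2}{r!\,t^r}.$$

N5. For $r\ge2$, let $\pi_r(dx,dy)=\mu(dx)\int|\xi|^{-r}\xi^{(r)}(dy)\,\nu_x(d\xi)$, and let $\bar\pi_r$ be its $y$-marginal. Their densities $p_r,\bar p_r$ are chosen symmetric in $y$, and equal to $+\infty$ on a null set carrying the singular part. The *visibility* of a family is
$$V_\nu(x,\xi)=\max\{1,\ p_r(x,y)^{1/r},\ \bar p_r(y)^{1/(r-1)}:\ r\ge2,\ y\in\xi^{(r)}\}.$$

A population of size $t$ contains about $t$ tuples of $\ell$ close relatives and $t^\ell$ accidental ones. So $V_\nu$ is, roughly, the population size up to which some part of the family stands out.

## 2. Identification of the mean kernel and the averaged covariance.

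### 2.1. *Main result.*

For bounded $f,g$, define on $\mathbf E$
$$S_n(f,g)=\frac1n\sum_{j=1}^n\frac{(X_j(f)-X_{j-1}(g))^2}{N_{j-1}}.$$

**Theorem 2.1.**

(i) *Almost surely on $\mathbf E$, $S_n(f,Af)\to\Gamma(f,f)$. If $\|g-Af\|>0$, then $\liminf S_n(f,g)>\Gamma(f,f)$ almost surely on $\mathbf E$.*

(ii) *If $(a,\Gamma)\ne(a',\Gamma')$, then $\mathbb P\perp\mathbb P'$ on $\mathbf E$.*

### 2.2. *Auxiliary results for the proof of Theorem 2.1.*

**Lemma 2.2.** *Let $f\in L^2(\mu)$.*

(P₁) *The mean measure of $X_n$ is at most $C\rho^n\mu$, and*
$$\mathbb E\,\varepsilon_n(f)^2\le C\rho^n\|f\|^2,\qquad \mathbb E X_n(f)^2\le C\rho^n\sum_{j=0}^n\rho^{-j}\|A^jf\|^2 .$$

(P₂) *There is a random variable $W$, almost surely positive on $\mathbf E$, with $\mathbb E|\rho^{-n}X_n(f)-W\langle u,f\rangle|^2\le C\gamma^{2n}\|f\|^2$.*

(P₃) *We have $\Gamma(f,f)\ge2\delta\operatorname{Var}_\mu f$.*

**Proof of Theorem 2.1.** The martingale differences $e_j=\varepsilon_j(f)/\sqrt{N_{j-1}}$ have bounded conditional fourth moments. By (P₂), their conditional variances tend to $\Gamma(f,f)$ on $\mathbf E$. Put $h=Af-g$ and $D_j=X_{j-1}(h)/\sqrt{N_{j-1}}$. The martingale strong law gives $n^{-1}\sum e_j^2\to\Gamma(f,f)$ and $\sum e_jD_j=o(\sum D_j^2)+O(1)$. Hence
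$$S_n(f,g)=\Gamma(f,f)+o(1)+(1+o(1))\frac1n\sum_{j\le n}D_j^2. \tag{2.1}$$
Apply (2.1) to the pair $(h,0)$ and use $N_j/N_{j-1}\to\rho$. This gives $\liminf n^{-1}\sum D_j^2\ge\Gamma(h,h)/\rho$, which is positive by (P₃) unless $h$ is constant. If $h$ is a nonzero constant, then $D_j^2\to\infty$. This proves (i).

If $a\ne a'$, choose a bounded $f$ with $\|Af-A'f\|>0$. On $\mathbf E$ we eventually have $S_n(f,Af)<S_n(f,A'f)$ under $\mathbb P$, and the opposite inequality under $\mathbb P'$. If $a=a'$ and $\Gamma\ne\Gamma'$, the two limits of $S_n(f,Af)$ differ for some bounded $f$. ∎

**Proof of Lemma 2.2.** The bound on the mean measure follows from (1.1). By A-1, $\int\nu_x(\xi(f)^2)\mu(dx)\le C\|f\|^2$, which bounds $\mathbb E\,\varepsilon_n(f)^2$. The orthogonal decomposition $X_n(f)=\sum_{j\le n}\varepsilon_j(A^{n-j}f)$ completes (P₁).

The martingale $\rho^{-n}X_n(v)$ therefore converges geometrically in $L^2$ to a limit $W$. Applying (P₁) and (1.1) to $f-\langle u,f\rangle v$ gives the estimate in (P₂). For an ancestor of type $x$, the limit has mean $v(x)$ and a uniformly bounded second moment. So it is positive with probability at least some $c>0$. Thus $\mathbb P(W=0\mid\mathcal F_n)\le1-c$ on $\mathbf E$, and Lévy's zero–one law gives $W>0$ there.

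Finally, $\operatorname{Var}_{\nu_x}\xi(f)\ge4\delta\operatorname{Var}_\beta\xi(f)\ge2\delta\operatorname{Var}_\mu f$. ∎

## 3. Absolute continuity of the trajectories.

### 3.1. *Main result.*

Given $\nu,\nu'$, put
$$\bar\nu=\frac{\nu+\nu'}2,\qquad \varphi(x,\xi)=\frac{d(\nu'_x-\nu_x)}{d\bar\nu_x}(\xi),\qquad \mathsf M(F)=\iint F(x,\xi)\,\bar\nu_x(d\xi)\mu(dx).$$
Then $|\varphi|\le2$, and $\varphi^2d\bar\nu_x$ is comparable to $(\sqrt{d\nu_x}-\sqrt{d\nu'_x})^2$. With the convention $\infty\cdot0=0$, our criterion is
$$\mathsf M\big((1+|\xi|)^4\,V_{\bar\nu}\,\varphi^2\big)<\infty. \tag{H}$$

**Theorem 3.1.** (iii) *Suppose that $a=a'$, $\Gamma=\Gamma'$ and* (H) *holds. If $\nu_x\ll\nu'_x$ for all $x$, then $\mathbb P\ll\mathbb P'$.*

Let $\mathcal C_1$ be the class of laws for which $p_r\le C^r$ for some $C$ and all $r$. It contains all our laws when $S$ is finite. It also contains those whose children, given their number, are independent with uniformly bounded densities.

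Let $\mathcal C_2$ be the class of laws with bounded family size for which $\pi_r,\bar\pi_r$ are absolutely continuous and
$$p_r\in L^{(r+1)/r},\qquad \bar p_r\in L^{r/(r-1)}\qquad(r\ge2).$$
Thus any $\ell$ members of a family, with or without the mother, have a density in $L^{\ell/(\ell-1)}$.

**Corollary 3.2.** *A parameter that admits an estimator consistent in probability on $\mathbf E$ throughout $\mathcal C_1$, or throughout $\mathcal C_2$, is a function of $(a,\Gamma)$.*

**Proof.** Within either class, the laws with given $(a,\Gamma)$ form a convex set. Any two of them satisfy (H), because $V_{\bar\nu}$ is bounded in the first case and $\mathsf M(V_{\bar\nu})<\infty$ in the second. So $\mathbb P$ and $\mathbb P'$ are both absolutely continuous with respect to the trajectory law of $\bar\nu$. The estimator therefore has the same limit under all three laws. ∎

### 3.2. *Auxiliary results for the proof of Theorem 3.1.*

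The main tool is the following inequality, whose constants do not depend on the type space.

**Lemma 3.3.** *Let $\nu_i,\nu_i'$, $1\le i\le N$, be laws of families that dominate $4\delta\beta$ and have sizes in $k+q\mathbb Z$. Put $\bar\nu_i=(\nu_i+\nu_i')/2$. Suppose that*
$$\nu_i'-\nu_i=\chi_i\bar\nu_i+\Delta_i,\qquad \bar\nu_i(\chi_i)=0,$$
*with $\Delta_i$ as in* N4. *There are $c_0>0$ and $C$, depending only on $\delta,k,q$, such that for $0<t\le c_0N$,*
$$\mathsf h^2(\nu_1*\dots*\nu_N,\ \nu_1'*\dots*\nu_N')\le C\Big(N^{-1/4}+\sum_i\bar\nu_i(\chi_i^2)+\sum_i\|\Delta_i\|_t^2+\Big\|\sum_i\Delta_i\Big\|_t^2\Big).$$

The next lemma is a form of the Kabanov–Liptser–Shiryaev extension [10] of Kakutani's theorem.

**Lemma 3.4.**

(P₄) *If $\nu_x\ll\nu'_x$ for all $x$ and $\sum\mathsf h_n^2<\infty$ $\mathbb P$-a.s., then $\mathbb P\ll\mathbb P'$.*

(P₅) *There is an absolute constant $\epsilon_0>0$ such that $\mathbb E\sum_{j<n}\mathsf h_j^2\le\epsilon_0$ implies $\sup_{F\in\mathcal F_n}|\mathbb P(F)-\mathbb P'(F)|\le1/2$.*

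Both lemmas are proved in Appendix A.

**Proof of Theorem 3.1.** Fix $\eta>0$ and let $t_n=\eta\rho^n$. By (P₄), it suffices to show that $\sum\mathsf h_n^2<\infty$ a.s. on $\{c_0W>\eta\}$. On this set $t_n\le c_0N_n$ eventually, and $\sum N_n^{-1/4}<\infty$.

*Step 1: Separation of the visible families.* Put $\tilde V=(1+|\xi|)^3V_{\bar\nu}$, $\varphi_n=\varphi\mathbf 1\{\tilde V>t_n\}$ and $z_n(x)=\bar\nu_x(\varphi_n)$. We apply Lemma 3.3 to the individuals of $X_n$, with
$$\chi_n(x,\cdot)=\varphi_n-z_n(x)\frac{d\beta_k}{d\bar\nu_x},\qquad \Delta_n(x)=\varphi\mathbf 1\{\tilde V\le t_n\}\,\bar\nu_x+z_n(x)\beta_k .$$
The density $d\beta_k/d\bar\nu_x$ is bounded and vanishes unless $|\xi|=k$. Also $\sum_nt_n\mathbf 1\{t_n<\tilde V\}\le C\tilde V$, and this sum has at most $C(1+\log\tilde V)$ terms. Hence (H) gives
$$\sum_n\Big[t_n\|z_n\|^2+t_n\mathsf M((1+|\xi|)\chi_n^2)+\mathsf M(|\xi|^2\chi_n^2)\Big]<\infty. \tag{3.1}$$

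*Step 2: Moments of the remainder.* Write $d_{n,r}(x,\cdot)=m_r(\Delta_n(x))$ and $\bar d_{n,r}=\int|d_{n,r}(x,\cdot)|\mu(dx)$. We show that these densities exist and that
$$\sum_n\Big[t_n\|d_{n,1}\|^2+\sum_{r\ge2}\frac{t_n^{1-r}}{r!}\|d_{n,r}\|^2+\sum_{r\ge3}\frac{t_n^{2-r}}{r!}\|\bar d_{n,r}\|^2\Big]<\infty. \tag{3.2}$$

Since $a=a'$, we have $d_{n,1}=-m_1(\chi_n\bar\nu_x)$. By Cauchy–Schwarz, $\|d_{n,1}\|^2\le C\,\mathsf M(|\xi|\chi_n^2)$, so (3.1) controls the first term. It also controls the contribution of $z_n\beta_k$ to the other two.

Let $r\ge2$ and let $f\ge0$ be a function of $(x,y)$. Apply Cauchy–Schwarz with the weight $|\xi|^rp_r(x,y)$, which is finite on $\{\tilde V\le t_n\}$. Since $\int f^2p_r^{-1}d\pi_r\le\|f\|^2$,
$$\mathsf M\big(|\varphi|\mathbf 1_{\{\tilde V\le t_n\}}\xi^{(r)}(f)\big)^2\le\|f\|^2\,\mathsf M\big(\varphi^2\mathbf 1_{\{\tilde V\le t_n\}}|\xi|^{2r}V_{\bar\nu}^{\,r}\big)\le\|f\|^2\,\mathsf M\big(\varphi^2\mathbf 1_{\{\tilde V\le t_n\}}\tilde V^r\big).$$
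If $f$ depends only on $y$ and $r\ge3$, we may use $\bar p_r$ in place of $p_r$. Since $2r\le3(r-1)$, this replaces $\tilde V^r$ by $\tilde V^{r-1}$. By duality, these inequalities give the required $L^2$ bounds. Finally,
$$\sum_n(\tilde V/t_n)^j\,\mathbf 1\{\tilde V\le t_n\}\le C\qquad\text{uniformly in }j\ge1.$$
So the remaining part of (3.2) is at most $C\,\mathsf M(\varphi^2\tilde V)<\infty$.

*Step 3: Summation over the generations.* By (3.1) and (3.2),
$$\sum_n\rho^n\int\big(\bar\nu_x(\chi_n^2)+\|\Delta_n(x)\|_{t_n}^2\big)\mu(dx)<\infty. \tag{3.3}$$
Together with (P₁), this makes the second and third terms of Lemma 3.3 a.s. summable. For the last term, write
$$X_n(\Delta_n)=\varepsilon_n(\Delta_n)+\rho^n\int g_n(x)\Delta_n(x)\mu(dx),\qquad g_n(x)=\rho^{-n}X_{n-1}(a(\cdot,x)).$$
Property (P₁), applied to each coordinate in an orthonormal basis, and (3.3) give $\sum\mathbb E\|\varepsilon_n(\Delta_n)\|_{t_n}^2<\infty$.

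Almost surely, the $g_n$ are bounded uniformly in $n$ and $x$. Hence (3.2) controls the components of orders $1$ and $r\ge3$ of the integral. The component of order $0$ vanishes. It remains to prove
$$\sum_n\Big\|m_2\Big(\int g_n(x)\,[\nu'_x-\nu_x-\chi_n\bar\nu_x]\,\mu(dx)\Big)\Big\|^2<\infty\quad\text{a.s.}$$
By Cauchy–Schwarz and the last part of A-1, the term with $\chi_n$ contributes $O(\mathsf M(|\xi|^2\chi_n^2))$, which is summable.

The term with $\nu'-\nu$ gives functions bounded uniformly in $n$. Since $(a,\Gamma)=(a',\Gamma')$, it would vanish if $g_n$ were replaced by $Wu$. Its $L^1$ norm, and therefore its squared $L^2$ norm, is $O(\|g_n-Wu\|)$. By (P₂) applied to $a(\cdot,x)$, we have $\mathbb E\|g_n-Wu\|\le C\gamma^n$. ∎

## 4. Necessity of the criterion.

### 4.1. *Main result.*

When families have at most two members, write the Lebesgue decomposition
$$\theta_\nu(dx,dy,dz):=\mu(dx)\int\xi^{(2)}(dy,dz)\,\nu_x(d\xi)=b\,\mu^3+\theta_\nu^{\rm sing}.$$

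**Theorem 4.1.**

(iv) *If both laws have at most two children, then* (H) *is equivalent to*
$$\theta_\nu^{\rm sing}=\theta_{\nu'}^{\rm sing}\quad\text{and}\quad b^{3/4}-b'^{\,3/4}\in L^2(\mu^3).$$
*If it fails, then $\mathbb P\perp\mathbb P'$ on $\mathbf E$.*

(v) *If both laws have bounded family size, $\nu'\in\mathcal C_2$ and $\nu\notin\mathcal C_2$, then $\mathbb P\perp\mathbb P'$ on $\mathbf E$.*

**Remark 4.2.** On the circle, consider binary splitting with $b(x,y,z)=1+g(y+z-x)$, where $g$ is a probability density. Half of the divisions share out the mother's trait, up to an error with density $g$. All these laws have the same $(a,\Gamma)$.

Take $g(s)\propto|s|^{-\alpha}$ with $0<\alpha<1$. If $\alpha<2/3$, the whole trajectory is equivalent to one made of independent uniform points. If $\alpha\ge2/3$, the two are mutually singular. Thus the conclusion of Lockhart's theorem can fail even when all families have densities.

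### 4.2. *Auxiliary result for the proof of Theorem 4.1.*

Call a family born to generation $n$ *ordinary* if $\bar p_r(y)\le\rho^{n(r-1)}$ for all its $r$-tuples with $r\ge3$. Every individual is $0$-ordinary. An individual is $(j+1)$-*ordinary* if it was born in an ordinary family to a $j$-ordinary mother.

**Lemma 4.3.** *Suppose that the family size is bounded. For $r\le j+1$ and $n\ge j$, the $r$th factorial moment measure of the $j$-ordinary individuals of $X_n$ is at most $C_j\rho^{nr}\mu^r$.*

**Proof of Theorem 4.1.** By Theorem 2.1 we may assume $a=a'$.

*Proof of* (iv). Put $\theta=\theta_{\bar\nu}$, and let $B$ be its density, equal to $+\infty$ on the singular part. On two-child families $V_{\bar\nu}$ is comparable to $1+B^{1/2}$, and on the others it equals $1$. So (H) means $\int B^{1/2}\varphi^2d\theta<\infty$. This is the stated condition, because $|b^{3/4}-b'^{\,3/4}|$ is comparable to $|b-b'|(b+b')^{-1/4}$.

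Suppose that it fails. With $t=\rho^n$, set
$$f=f_n=\varphi\mathbf 1\{B>t^2\},\qquad s_n=t\,\theta(f^2),\qquad T_n=\sum_{x\in X_n}X_{n+1}^{(2)}(f(x,\cdot)).$$
Then $\sum s_n=\infty$. By A-1, both $\int B\,\mu(dx)$ and $\int B\,\mu(dz)$ are essentially bounded. So the $x$-sections and $z$-sections of $\{B>t^2\}$ have measure at most $Ct^{-2}$. Consequently,
$$t^3\|f\|^2\le s_n,\qquad \Big\|\int|f|\mu(dx)\Big\|^2+\Big\|\int|f|\mu(dz)\Big\|^2\le Ct^{-2}\|f\|^2. \tag{4.1}$$

Let $x_i$ be the individuals of $X_n$, let $\xi_i$ be their families, and put $F=\sum_if(x_i,\cdot)$. Then
$$T_n=\sum_j\xi_j^{(2)}(F)+\sum_{j\ne l}(\xi_j\otimes\xi_l)(F).$$
Splitting the second sum into its degenerate and linear parts gives
$$\operatorname{Var}(T_n\mid\mathcal F_n)\le C\Big[\sum_j\nu_{x_j}(\xi^{(2)}(F^2))+N_n^2\|F\|^2+N_n^3\Big\|\int|F|\mu(dz)\Big\|^2\Big].$$
All families are ordinary here, so Lemma 4.3 applies to $X_n$ itself for $r\le3$ and $n\ge2$. Fix $K$ and take expectations on $\{N_n\le Kt\}$. In the first term, separate $f(x_j,\cdot)$ from the rest of $F$. The three terms are then bounded by constants times
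$$s_n+t^3\|f\|^2,\qquad t^3\|f\|^2+t^4\Big\|\int|f|\mu(dx)\Big\|^2,\qquad t^5\Big\|\int|f|\mu(dz)\Big\|^2 .$$
Each is at most $Cs_n$ by (4.1).

Let $w_n=(1+\sum_{j\le n}s_j)^{-1}$, so that $\sum w_ns_n=\infty$ and $\sum w_n^2s_n<\infty$. Since $K$ is arbitrary, $\sum w_n(T_n-\mathbb E[T_n\mid\mathcal F_n])$ converges $\mathbb P$-a.s. In the same way,
$$\sum_n w_n(T_n-\mathbb E'[T_n\mid\mathcal F_n]) \tag{4.2}$$
converges $\mathbb P'$-a.s. Here the conditional expectations are the functions of $X_n$ given by the transition kernels.

Since $a=a'$, pairs of children from different families contribute equally to the two conditional expectations. Hence
$$\mathbb E'[T_n\mid\mathcal F_n]-\mathbb E[T_n\mid\mathcal F_n]=X_n(G_n)+\sum_{i\ne j}(\nu'_{x_j}-\nu_{x_j})\big(\xi^{(2)}(f(x_i,\cdot))\big),$$
where $G_n(x)=\bar\nu_x(\xi^{(2)}(f(x,\cdot)^2))\le8$ and $\mu(G_n)=s_n/t$.

The last sum has expected absolute value at most $Ct^2\int|f|\,d\mu^3\le C(s_n/t)^{1/2}$. This is summable after multiplication by $w_n$. By (P₁), $\sum w_n\varepsilon_n(G_n)$ converges. Finally, $X_{n-1}(AG_n)\ge2\delta N_{n-1}s_n/t$, so $\sum w_nX_n(G_n)=\infty$ on $\mathbf E$. Thus (4.2) diverges $\mathbb P$-a.s. on $\mathbf E$, which proves singularity.

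*Proof of* (v). One of the measures $\pi_r,\bar\pi_r$ of $\nu$, say $\pi$ on $S^\ell$, has no density in $L^{\ell/(\ell-1)}$. By the converse of Hölder's inequality, there is $g:S^\ell\to[0,\infty]$ with
$$\int g^\ell d\mu^\ell<\infty,\qquad \pi(g)=\infty.$$
If $\pi$ has a singular part, take $g=\infty$ on a null set carrying it. Let $Z_n=X_n\otimes X_{n+1}^{(\ell-1)}$ if $\pi$ involves the mother, and $Z_n=X_{n+1}^{(\ell)}$ otherwise. Consider the observable events $F_n=\{Z_n(g>\rho^n)\ge1\}$.

Under $\mathbb P$, each individual has, with probability at least $2\delta$, a child whose type is drawn from $\mu$. Hence
$$\mathbb P(F_n\mid\mathcal F_{n-1})\ge1-\exp\{-2\delta N_{n-1}\pi(g>\rho^n)\}.$$
We have $\sum\rho^n\pi(g>\rho^n)=\infty$. The conditional Borel–Cantelli lemma, applied to even and odd $n$ separately, shows that infinitely many $F_n$ occur a.s. on $\mathbf E$.

Under $\mathbb P'$, the function $V_{\nu'}$ is integrable for $\mu(dx)\nu'_x(d\xi)$. By (P₁), almost surely all families born to a late generation $n$ satisfy $V_{\nu'}\le\rho^n$. We may therefore restrict $Z_n$ to $(\ell+1)$-ordinary individuals, and require those in generation $n+1$ to come from such families.

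The restricted measure has mean at most $C\rho^{n\ell}\mu^\ell$. For $X_{n+1}^{(\ell)}$ this is Lemma 4.3. In the other case, divide the $\ell-1$ children into $l$ blocks of siblings and apply Lemma 4.3 to generation $n$. Integrating over the mother of a block of size $s$ gives a density at most $C\rho^{n(s-1)}$. There are two possibilities.

- The chosen individual of $X_n$ is none of the $l$ mothers. The exponent of $\rho^n$ is then $(l+1)+(\ell-1-l)=\ell$.
- She is the mother of a block of size $s$. That block has density at most $C\rho^{ns}$, and the exponent is $l+(\ell-1-l)+1=\ell$.

Since $\sum\rho^{n\ell}\mu^\ell(g>\rho^n)<\infty$, only finitely many $F_n$ occur $\mathbb P'$-a.s. ∎

**Proof of Lemma 4.3.** The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\varepsilon_{n+1}(v)|^{2r}\le C\,\mathbb EN_n^r$. By induction on powers of two, $\mathbb EN_n^r\le C_r\rho^{nr}$ for every $r$.

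We now argue by induction on $j$, the case $j=0$ being (P₁). Divide an $r$-tuple of generation $n+1$ into $l$ blocks of siblings. The case $l=r$ contributes at most $\|a\|_\infty^r\,\mathbb EN_n^r\,\mu^r$. If $l<r$, the induction hypothesis bounds the moment measure of the mothers by $C\rho^{nl}\mu^l$. After integration over its mother, a block of size $s$ has density at most $C\rho^{n(s-1)}$. This holds by A-1 for $s\le2$, and by definition for $s\ge3$. The product of these bounds is $C\rho^{nr}$. ∎

## 5. About the weighted least squares estimator.

### 5.1. *Main results.*

**Assumption A-3.** Every eigenvalue of $A$ with $|\lambda|^2>\rho$ has a one-dimensional eigenspace.

In contrast with [15], nothing is required of the rest of the spectrum. For vector autoregressions, least squares is inconsistent without the analogous condition [16].

Let $(\phi_j)$ be a uniformly bounded orthonormal basis of $L^2(\mu)$, and put $\mathcal V=\operatorname{span}(\phi_1,\dots,\phi_J)$. We take $J=J_n\to\dim L^2(\mu)\le\infty$ with $J^2=o(n)$. Define vectors of $\mathbb R^n$ by
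$$U(g)_i=\frac{X_{i-1}(g)}{\sqrt{N_{i-1}}},\qquad Y(f)_i=\frac{X_i(f)}{\sqrt{N_{i-1}}},\qquad e(f)=Y(f)-U(Af).$$
Let $\hat g_j$ minimize $|Y(\phi_j)-U(g)|$ over $g\in\mathcal V$, and let $\hat e_j$ be the residual vector. Set
$$\hat a_n=\sum_{j\le J}\hat g_j\otimes\phi_j,\qquad \hat\kappa_n=\sum_{j,l\le J}\Big(\frac{\hat e_j\cdot\hat e_l}{n}-\frac{X_n(\phi_j\phi_l)}{N_{n-1}}\Big)\phi_j\otimes\phi_l .$$
Write $\operatorname{dist}_J$ for the $L^2$ distance to $\mathcal V\otimes\mathcal V$. The symbol $O_P$ refers to $\mathbb P(\cdot\mid\mathbf E)$.

**Theorem 5.1.** (vi) *Assume* A-3, *and let $r_n^2=\operatorname{dist}_J(a)^2+J(J+\log n)/n$. Then*
$$\|\hat a_n-a\|=O_P(r_n),\qquad\|\hat\kappa_n-\kappa\|=O_P(r_n+\operatorname{dist}_J(\kappa)).$$

Now let $S$ be the $D$-dimensional torus with Lebesgue measure, and let $s>0$. Let $\mathcal B_s$ be the class of laws with exactly two children, independent with density $a(x,\cdot)/2$, where $|a-2|\le1/2$ and the Sobolev norm $\|a-2\|_{H^s}$ is at most $1$.

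**Theorem 5.2.** *Put $\varrho_n=n^{-s/(2s+2D)}$.*

(vii) *With the trigonometric basis and $J\asymp n^{D/(2s+2D)}$, we have $\|\hat a_n-a\|=O_P(\varrho_n)$ uniformly on $\mathcal B_s$.*

(viii) *There is $c>0$ such that, for large $n$, every $\mathcal F_n$-measurable estimator $\tilde a$ satisfies $\sup_{\mathcal B_s}\mathbb P(\|\tilde a-a\|\ge c\varrho_n)\ge1/8$.*

**Remark 5.3.** For $D=1$, the rate with observed genealogy is $(2^n)^{-s/(2s+2)}$, up to factors logarithmic in the population size [2]. The rate $\varrho_n$ is that of $n$ steps of one Markov chain [11]. So the $2^{n+1}-1$ unlabelled individuals give the same rate as one tracked lineage.

### 5.2. *Auxiliary result for the proof of Theorem 5.1.*

Since $A$ is compact, $L^2(\mu)=H_+\oplus H_0\oplus H_{\rm st}$. These are the spectral subspaces for $|\lambda|^2>\rho$, $|\lambda|^2=\rho$ and $|\lambda|^2<\rho$. The first two are finite dimensional, with spectral projections $\mathsf P_+$ and $\mathsf P_0$.

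Let $\mathsf Q$ be the orthogonal projection of $\mathbb R^n$ onto $U(\mathcal V)$, and put $e_j=e(\phi_j)$. The following lemma is proved in Appendix B.

**Lemma 5.4.** *Under* A-3:

(P₆) $\sum_{j,l\le J}(n^{-1}e_j\cdot e_l-\Gamma(\phi_j,\phi_l))^2=O_P(J^2/n)$.

(P₇) $\sqrt n\,\|g\|\le O_P(1)\,|U(g)|$, *uniformly in $g\in\mathcal V$.*

(P₈) $\sum_{j\le J}|\mathsf Qe_j|^2=O_P(J(J+\log n))$.

**Proof of Theorem 5.1.** Put $\mathsf P=\mathsf P_++\mathsf P_0$. For some $J_0$, $\mathsf P$ maps $\operatorname{span}(\phi_1,\dots,\phi_{J_0})$ onto $H_+\oplus H_0$. Fix a linear right inverse $R$ of this map, and take $J\ge J_0$.

Let $g_j^0$ be the orthogonal projection of $A\phi_j$ onto $\mathcal V$, and let $g_j=g_j^0+R\mathsf P(A\phi_j-g_j^0)$. Then $\zeta_j=A\phi_j-g_j$ belongs to $H_{\rm st}$, and $\sum_{j\le J}\|\zeta_j\|^2\le C\operatorname{dist}_J(a)^2$. By (P₁), $\sum_j|U(\zeta_j)|^2=O_P(n\operatorname{dist}_J(a)^2)$. We have
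$$U(\hat g_j-g_j)=\mathsf Q(U(\zeta_j)+e_j),\qquad \hat e_j-e_j=(I-\mathsf Q)U(\zeta_j)-\mathsf Qe_j .$$
The first identity, with (P₇) and (P₈), gives the bound for $\hat a_n$.

The second gives $\sum_j|\hat e_j-e_j|^2=O_P(nr_n^2)$. By (P₆), the matrix with columns $e_j$ has operator norm $O_P(\sqrt n)$. Hence $(n^{-1}\hat e_j\cdot\hat e_l)$ is within $O_P(r_n)$ of $(\Gamma(\phi_j,\phi_l))$ in Frobenius norm. By (P₂), the matrix $(X_n(\phi_j\phi_l)/N_{n-1})$ is within $O_P(J\gamma^n)$ of $(\rho\langle u,\phi_j\phi_l\rangle)$. The bound for $\hat\kappa_n$ now follows from (1.2). ∎

**Proof of Theorem 5.2.** On $\mathcal B_s$ we have $N_i=2^i$ and $Ag=2\mu(g)+Kg$, with $K1=0$ and $\|K\|\le1/2$. If $\langle u,g\rangle=0$, then $A^jg=K^jg-\langle u,K^jg\rangle$, so $\|A^jg\|\le C2^{-j}\|g\|$. Thus $H_+$ consists of the constants, $H_0=\{0\}$, $W=1$, and $R$ may be taken to be the inclusion. All constants in the proofs of Lemma 5.4 and Theorem 5.1 are therefore uniform. Since $\operatorname{dist}_J(a)\le CJ^{-s/D}$, (vii) follows.

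For (viii), let $m=\lceil n^{1/(2s+2D)}\rceil$ and $M=m^D$. Let $\psi_1,\dots,\psi_M$ be rescaled translates of one smooth bump, with disjoint supports, mean zero and norm one. For $\tau\in\{\pm1\}^{M\times M}$, put
$$a_\tau=2+\alpha\sum_{i,j}\tau_{ij}\,\psi_i\otimes\psi_j,\qquad\alpha=\alpha_0n^{-1/2}.$$
Then $\|a_\tau-2\|_\infty\le C\alpha M$ and $\|a_\tau-2\|_{H^s}\le C\alpha Mm^s$. So these kernels define laws in $\mathcal B_s$ when $\alpha_0$ is small. They all have $u=1$.

Let $\tau,\tau'$ differ only at $(i,j)$, and put $\Delta(x)=\nu'_x-\nu_x$. Then $m_1(\Delta(x))=\pm2\alpha\psi_i(x)\psi_j$ and $\|m_2(\Delta(x))\|\le C\alpha|\psi_i(x)|$. Lemma 3.3 with $\chi=0$, followed by (P₁), gives
$$\mathbb E\,\mathsf h_l^2\le C2^{-l/4}+C\alpha^22^{-l}\,\mathbb E\big[X_l(\psi_i)^2+X_l(\psi_i^2)\big]\le C(2^{-l/4}+\alpha^2).$$
Subadditivity over the families also gives $\mathbb E\,\mathsf h_l^2\le C2^l\alpha^2$. Using this second bound when $2^l\le\sqrt n$, we obtain $\mathbb E\sum_{l<n}\mathsf h_l^2\le C\alpha_0^2+o(1)$.

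For small $\alpha_0$, (P₅) shows that neighbouring laws are at total variation distance at most $1/2$. We conclude by Assouad's argument. If $\tau$ is uniform, any estimator gets each sign wrong with probability at least $1/4$. It therefore gets at least $M^2/8$ signs wrong with probability at least $1/8$. Apply this to the signs of $\langle\tilde a,\psi_i\otimes\psi_j\rangle$. On that event $\|\tilde a-a_\tau\|^2\ge\alpha^2M^2/8\ge c^2\varrho_n^2$. ∎

**Conclusion.** Under A-1 and A-2, the dichotomy is complete for at most two children, and for bounded families when one law lies in $\mathcal C_2$. For two laws outside $\mathcal C_2$ with larger families, we have proved only that (H) is sufficient. The exact criterion in that case remains open.

## APPENDIX A: PROOFS OF LEMMAS 3.3 AND 3.4

**Proof of Lemma 3.3.** We may assume that $N$ is large. Since $\|\cdot\|_t$ decreases in $t$, it suffices to prove the bound for one $t\ge c_0N$. Let $\Pi_t$ be the law of the Poisson process with intensity $t\mu$.

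*Step 1: Poisson smoothing.* For $\Delta$ as in N4 and bounded $w$, we claim that
$$|(\Pi_t*\Delta)(w)|\le\|\Delta\|_t\,\Pi_t(w^2)^{1/2}. \tag{A.1}$$
The multiple Wiener–Itô integrals $I_r$ of $\Pi_t$ are orthogonal for distinct orders. For symmetric $g$ and bounded $f$, they satisfy [13, Chapters 12 and 18]
$$\Pi_t(I_r(g)^2)=r!\,t^r\|g\|^2,\qquad\prod_{y\in\xi}(1+f(y))=e^{t\mu(f)}\sum_r\frac{I_r(f^{\otimes r})}{r!}.$$
Put $L=\sum_rI_r(m_r(\Delta))/(r!\,t^r)$. Both $L\Pi_t$ and $\Pi_t*\Delta$ have the generating functional $e^{t\mu(f)}\sum_r\langle m_r(\Delta),f^{\otimes r}\rangle/r!$, so they coincide. Since $\Pi_t(L^2)=\|\Delta\|_t^2$, (A.1) follows.

*Step 2: Extraction of a Poisson component.* Write $\nu_i=\delta\beta+(1-\delta)\sigma_i$ and $\nu_i'=\delta\beta+(1-\delta)\sigma_i'$. Then $\sigma_i\ge\frac34\nu_i\ge\delta\beta_k$, and likewise for $\sigma'_i$.

By convexity of $\mathsf h^2$, we may condition on the set $I_0$ of indices that use $\beta$, and average at the end. Except with probability $O(1/N)$, its size $M$ is at least $\delta N/2$. Let $\sigma,\sigma'$ be the convolutions of the $\sigma_i,\sigma'_i$ over $i\notin I_0$. We claim that, for some $t\asymp N$ not depending on $I_0$,
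$$\mathsf h^2(\beta^{*M}*\sigma,\ \beta^{*M}*\sigma')\le C\,\mathsf h^2(\Pi_t*\sigma,\ \Pi_t*\sigma')+CN^{-1/4}. \tag{A.2}$$

If $q=0$, take $t=\delta N/4$. The size is the same constant under $\sigma$ and $\sigma'$. So the squared distance on the right is the Poisson average over $j$ of $\mathsf h^2(\beta_j*\sigma,\beta_j*\sigma')$. This quantity is nonincreasing in $j$, and $j\le kM$ with probability at least $1/2$. This gives (A.2).

If $q\ge1$, take $l=\lfloor c_1N\rfloor$ and $t=q^2l$, with $c_1$ small. Let $K$ be a Poisson variable of mean $t$ conditioned to lie in $q\mathbb Z$. Consider $(K-t)/q$ and $\operatorname{Bin}(4l,\frac12)-2l$. By Stirling's formula, both have point probabilities
$$(2\pi l)^{-1/2}e^{-j^2/2l}(1+O(l^{-1/4})),\qquad |j|\le l^{7/12}.$$
Their total variation distance is therefore $O(N^{-1/4})$.

The size under $\beta^{*M}$ is $kM+q\operatorname{Bin}(M,\frac12)$. It is within the same distance of $K+K'$, where
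$$K'=kM+q\operatorname{Bin}(M-4l,\tfrac12)+2ql-t$$
is independent of $K$. For small $c_1$, $K'\ge0$ except with probability $O(1/N)$. So, up to $O(N^{-1/4})$, the law $\beta^{*M}$ has the convolution factor $\Pi_t^0=\Pi_t(\cdot\mid|\xi|\in q\mathbb Z)$.

The residue of the size modulo $q$ is the same constant under $\sigma$ and $\sigma'$. Restricting the Hellinger integral to that residue gives
$$\mathsf h^2(\Pi_t^0*\sigma,\ \Pi_t^0*\sigma')\le2q\,\mathsf h^2(\Pi_t*\sigma,\ \Pi_t*\sigma').$$
Since convolution contracts $\mathsf h$, (A.2) follows.

*Step 3: Interpolation.* In this step indices range outside $I_0$. Let $\sigma_{i,s}=(1-s)\sigma_i+s\sigma_i'$, and let $Q_s$ be the convolution of $\Pi_t$ with all the $\sigma_{i,s}$. Let $\sigma_s^{(i)}$ be the convolution of the $\sigma_{j,s}$ over $j\ne i$. Then
$$(1-\delta)\dot Q_s=\sum_i\Pi_t*(\chi_i\bar\nu_i)*\sigma_s^{(i)}+\sum_i\Pi_t*\Delta_i*\sigma_s^{(i)}.$$
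We test this identity against a function $w$ with $|w|\le1$.

The first sum is the image, under addition, of the product law weighted by $\sum_i(\chi_i\,d\bar\nu_i/d\sigma_{i,s})(\xi_i)$. These summands are independent and centered, and $\sigma_{i,s}\ge s(1-s)\bar\nu_i$. So its contribution is at most
$$\Big(\frac{\sum_i\bar\nu_i(\chi_i^2)}{s(1-s)}\Big)^{1/2}Q_s(w^2)^{1/2}.$$

For the second sum, write $\sigma_{i,s}=\delta\beta_k+(1-\delta)\tau_{i,s}$. Let $\omega$ be the law of a random set $I$ containing each index independently with probability $\delta$. For $I\ne\emptyset$, let $R_I$ be the convolution of $\beta_{k(|I|-1)}$ with the $\tau_{j,s}$, $j\notin I$, and let $\Delta_I=\sum_{i\in I}\Delta_i$. Expanding the convolutions gives
$$\sum_i\Delta_i*\sigma_s^{(i)}=\frac1\delta\sum_{I\ne\emptyset}\omega(I)\,\Delta_I*R_I,\qquad Q_s\ge\sum_{I\ne\emptyset}\omega(I)\,\Pi_t*\beta_k*R_I .$$
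The density of $\Pi_t*\beta_k$ with respect to $\Pi_t$ is $|\xi|(|\xi|-1)\cdots(|\xi|-k+1)/t^k$. It is at least $4^{-k}$ outside $\{|\xi|<t/2\}$, a set of probability at most $4/t$. By (A.1), Jensen's inequality and Cauchy–Schwarz, the second contribution is at most
$$C\Big(\sum_I\omega(I)\|\Delta_I\|_t^2\Big)^{1/2}\big(Q_s(w^2)+1/t\big)^{1/2}.$$
With $\Lambda^2=\sum_i\bar\nu_i(\chi_i^2)+\sum_I\omega(I)\|\Delta_I\|_t^2$, we have shown
$$|\dot Q_s(w)|\le\frac{C\Lambda}{\sqrt{s(1-s)}}\big(Q_s(w^2)+1/t\big)^{1/2}. \tag{A.3}$$

*Step 4: Integration.* Let $f_s$ be densities of $Q_s$, polynomial in $s$, with respect to a common measure. Put
$$r_s=\frac{f_s-f_0}{f_s+f_0},\qquad \mathcal D(s)=\int\frac{(f_s-f_0)^2}{f_s+f_0}.$$
Then $\mathcal D'(s)=3\dot Q_s(w_s)$, where $w_s=(2r_s-r_s^2)/3$. We have $|w_s|\le|r_s|\le1$, and so $Q_s(w_s^2)\le\mathcal D(s)$. Integrating (A.3) gives $\sup\mathcal D\le C\Lambda(\sup\mathcal D+1/t)^{1/2}$. Hence
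$$\mathsf h^2(Q_0,Q_1)\le\mathcal D(1)\le C(\Lambda^2+1/t).$$
After averaging over $I_0$, the set $I$ contains the indices $1,\dots,N$ independently, with a common probability. The mean of $\|\Delta_I\|_t^2$ is thus at most $\|\sum\Delta_i\|_t^2+\sum\|\Delta_i\|_t^2$. Together with (A.2), this proves the lemma. ∎

**Proof of Lemma 3.4.** Let $\ell_j$ be the density, evaluated at $X_{j+1}$, of the absolutely continuous part of the $\nu'$-transition from $X_j$ with respect to the $\nu$-transition. Put $y_j=1-\sqrt{\ell_j}$ and $Z_n=\prod_{j<n}(1-y_j)^2$. Then $Z_n\mathbb P\le\mathbb P'$ on $\mathcal F_n$, and
$$\mathbb E[y_j\mid\mathcal F_j]=\mathsf h_j^2/2,\qquad\mathbb E[y_j^2\mid\mathcal F_j]\le\mathsf h_j^2 .$$

In (P₄), every $\ell_j$ is positive, and both $\sum y_j$ and $\sum y_j^2$ converge a.s. So $Z_n\to Z_\infty>0$, and Fatou's lemma gives $Z_\infty\mathbb P\le\mathbb P'$.

In (P₅), $\mathbb E\sum y_j^2\le\epsilon_0$ and $\mathbb E|\sum y_j|\le\epsilon_0/2+\sqrt{\epsilon_0}$. Hence $Z_n\to1$ in probability as $\epsilon_0\to0$, uniformly in $n$ and in the laws. The total variation distance is at most $\mathbb E(1-Z_n)_+$, which proves (P₅). ∎

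## APPENDIX B: PROOF OF LEMMA 5.4

The events $\{\inf_i\rho^{-i}N_i\ge\eta\}$ increase to $\mathbf E$ as $\eta\downarrow0$. We work on one of them. When taking expectations, we multiply the $i$th coordinate of each vector by the predictable indicator $\mathbf 1\{N_{i-1}\ge\eta\rho^{i-1}\}$.

The notations $|\cdot|_m$ and $(\cdot,\cdot)_m$ refer to the first $m$ coordinates, where $m\in[n/2,n]$ is deterministic. Put $H_-=H_0\oplus H_{\rm st}$, $\mathcal V_-=\mathcal V\cap H_-$ and $\mathcal V_+=RH_+$, with $R$ as in Section 5.2. Then $\mathcal V=\mathcal V_+\oplus\mathcal V_-$. By (P₁),
$$\mathbb E|U(g)|^2\le Cn\big(\|g\|^2+n^C\|\mathsf P_0g\|^2\big),\qquad g\in H_-. \tag{B.1}$$
Summing over an orthonormal basis, we find $C_1$ such that $|U(g)|\le O_P(n^{C_1})\|g\|$ uniformly on $\mathcal V_-$.

*Step 1: The noise.* The coordinates of $e_j$ have uniformly bounded conditional fourth moments. By (P₂), the conditional mean of $e_{j,i}e_{l,i}$ differs from $\Gamma(\phi_j,\phi_l)$ by $O(\gamma^i)$ in $L^2$ on our event. This proves (P₆), and also its version for the first $m$ coordinates.

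For $g\in H_-$ we have $\langle u,g\rangle=0$, so $\mu(g)=\langle1-u,\,g-\mu(g)\rangle$ and $\|g\|^2\le C\operatorname{Var}_\mu g$. By (P₃), there is $c>0$ such that, with probability tending to one,
$$|e(g)|_m^2\ge cn\|g\|^2\qquad\text{for all }g\in\mathcal V_-. \tag{B.2}$$

*Step 2: A self-normalized bound.* We use the determinant argument of Lai and Wei [12]. Let $M$ be either the identity or $A$. Define the predictable vectors $z_i\in\mathcal V_-$ by $\langle z_i,g\rangle=U(Mg)_i$ for $g\in\mathcal V_-$. Put
$$G_m=nI+\sum_{i\le m}z_i\otimes z_i,\qquad T_{j,m}=\Big\|G_m^{-1/2}\sum_{i\le m}z_ie_{j,i}\Big\|^2 .$$
Since $G_i^{-1}\le G_{i-1}^{-1}$,
$$\mathbb E[T_{j,i}\mid\mathcal F_{i-1}]\le T_{j,i-1}+C\langle z_i,G_i^{-1}z_i\rangle\le T_{j,i-1}+C\log\frac{\det G_i}{\det G_{i-1}}.$$
Choose an orthonormal basis of $\mathcal V_-$ with all but at most $\dim H_0$ of its vectors in $H_{\rm st}$. The inequalities of Hadamard and Jensen, with (B.1), give $\mathbb E\log\det(G_m/n)\le C(J+\log n)$. Hence $T=\sum_jT_{j,m}=O_P(J(J+\log n))=o_P(n)$. By Cauchy–Schwarz,
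$$|(U(Mg),e_j)_m|\le T_{j,m}^{1/2}\big(\sqrt n\|g\|+|U(Mg)|_m\big),\qquad g\in\mathcal V_-. \tag{B.3}$$

*Step 3: The nonexplosive directions.* Let $g\in\mathcal V_-$ have norm one. Expand $Y(g)=U(Ag)+e(g)$ and use (B.3) with $M=A$ and $m-1$ in place of $m$. This gives
$$|Y(g)|_{m-1}^2\ge|e(g)|_{m-1}^2-T-2\sqrt{nT}.$$
Also $|Y(g)|_{m-1}^2\le\sup_i(N_i/N_{i-1})\,|U(g)|_m^2$. By (B.2),
$$\sqrt n\|g\|\le O_P(1)\,|U(g)|_m\qquad\text{uniformly on }\mathcal V_-. \tag{B.4}$$

*Step 4: The explosive directions.* For $h\in H_+$, the martingale $X_i(A^{-i}h)$ is bounded in $L^2$. Its limit $\mathcal W(h)$ is linear in $h$, and
$$X_i(h)=\mathcal W(A^ih)-\sum_{j\ge1}\varepsilon_{i+j}(A^{-j}h).$$
Put $\tilde A=\rho^{-1/2}A$. For $g\in\mathcal V_+$ we have $g-\mathsf P_+g\in H_{\rm st}$. So (P₁) gives, uniformly in $i\le n$ and $g\in\mathcal V_+$,
$$\rho^{-i/2}X_i(g)=\mathcal W(\tilde A^i\mathsf P_+g)+O_P(\sqrt n)\|g\|. \tag{B.5}$$

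We claim that $\mathcal W(\psi)\ne0$ a.s. on $\mathbf E$ for each complex eigenfunction $\psi$ whose eigenvalue satisfies $|\lambda|^2>\rho$. If $\psi$ is constant, then $\lambda=\rho$ and this is (P₂). Otherwise $\mathcal W(\psi)$ is nonconstant, since its conditional mean given $X_0$ is $X_0(\psi)$.

Condition on $\mathcal F_{i-1}$, on which mothers use the component $\beta$, and on the sizes of their families. Then $\lambda^i\mathcal W(\psi)$ is a sum of independent copies of $\mathcal W(\psi)$, plus an independent term. On $\mathbf E$, the number of copies tends to infinity in probability. The Kolmogorov–Rogozin inequality bounds the largest atom of a sum of $p$ nonconstant i.i.d. variables by $O(p^{-1/2})$. This proves the claim.

Let $d_+=\dim H_+$. The space of $h\in H_+$ with $\mathcal W(\tilde A^lh)=0$ for all $l<d_+$ is invariant under $A$, by the Cayley–Hamilton theorem. If it were nonzero, its complexification would contain an eigenfunction. By A-3 there are only finitely many eigendirections, so the claim excludes this a.s. on $\mathbf E$. Thus
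$$\|h\|\le O_P(1)\max_{l<d_+}|\mathcal W(\tilde A^lh)|\qquad\text{uniformly on }H_+.$$

Take $h=\tilde A^{n-d_+}\mathsf P_+g$ with $g\in\mathcal V_+$. On $H_+$ we have $\|\tilde A^{-j}\|\le C\gamma^j$, so $\|g\|\le C\gamma^n\|h\|$. The last $d_+$ coordinates of $U(g)$ and (B.5) now give $\|h\|\le O_P(1)|U(g)|$.

Let $m=n-L$ with $L=\lceil C_2\log n\rceil$. By (B.5), the first $m$ coordinates of $U(g)$ are uniformly $O_P(\gamma^L+\sqrt n\,\gamma^n)\|h\|$. For $C_2$ large, it follows that
$$\sqrt n\|g\|+|U(g)|_m\le O_P(n^{-C_1-1})\,|U(g)|\qquad\text{uniformly on }\mathcal V_+. \tag{B.6}$$

*Step 5: Combination of the two parts.* Write $g=g_++g_-$ with $g_\pm\in\mathcal V_\pm$. By (B.4) and the definition of $C_1$,
$$|U(g_+)|\le|U(g)|+O_P(n^{C_1})\big(|U(g)|+|U(g_+)|_m\big).$$
By (B.6), the last term can be absorbed into the left side. Hence $|U(g_+)|\le O_P(n^{C_1})|U(g)|$. Using (B.6) and (B.4) again, we obtain
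$$\sqrt n\|g_+\|+|U(g_+)|_m\le O_P(1/n)\,|U(g)|,\qquad\sqrt n\|g_-\|+|U(g_-)|_m\le O_P(1)\,|U(g)|.$$
This proves (P₇).

Finally, split $U(g)\cdot e_j$ into $(U(g_-),e_j)_m$, $(U(g_+),e_j)_m$ and the contribution of the last $L$ coordinates. Using (B.3) with $M=I$, we get
$$|\mathsf Qe_j|=\sup_{g\ne0}\frac{|U(g)\cdot e_j|}{|U(g)|}\le O_P(1)\big(T_{j,m}^{1/2}+|e_j|/n\big)+\big(|e_j|^2-|e_j|_m^2\big)^{1/2},$$
where the factor $O_P(1)$ does not depend on $j$. Squaring and summing over $j\le J$ gives (P₈). ∎
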